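# A Short Geometric Proof of Linear Convergence for the eg-VSSA Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a sampling budget $M$, the extragradient variable sample-size stochastic approximation scheme (**eg-VSSA**) of Jalilzadeh and Shanbhag (2016) converges linearly in the number of projection steps on strongly convex programs. We give a short, self-contained proof with the original rate and noise constants. (i) The one-step estimate comes from a cancellation: the second projection gains a squared distance to the feasible set, and the first loses at most that amount. (ii) One telescoping sum then covers all four combinations of steplength and sample-size rules. The same estimate also gives the rates for merely convex programs.

## 1 INTRODUCTION

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector. The problem of interest is

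$$\min_{x\in X}\ f(x)\triangleq\mathbb E[f(x,\xi)].\tag{Opt}$$

Starting from a possibly random $x_1\in X$, the scheme of Jalilzadeh and Shanbhag (2016), cited below as JS, generates

$$\begin{aligned}y_{k+1}&:=\Pi_X\big(x_k-\gamma_k(\nabla f(x_k)+w'_k)\big),\\ x_{k+1}&:=\Pi_X\big(x_k-\gamma_k(\nabla f(y_{k+1})+w_k)\big).\end{aligned}\tag{eg-VSSA}$$

Here $\Pi_X$ is the Euclidean projection, $\gamma_k>0$ is a deterministic steplength, and $w'_k,w_k$ are the errors of gradient estimates that each average $N_k$ samples. A run of $K$ steps respects the budget $M$ if $\sum_{k=1}^KN_k\le M$.

Theorem 1 of JS gives linear rates under four parameter rules. JS prove the underlying recursion in two lemmas and refer to Shanbhag and Blanchet (2015) for the rest of the argument.

The closest earlier work falls into three groups. (i) *One-step estimates:* The extragradient method and its basic inequality are due to Korpelevich (1976). Nemirovski (2004) extended them to mirror-prox. The shortest derivation we know is that of Cohen, Sidford, and Tian (2021, Proposition 1). (ii) *Noise and strong monotonicity:* Tseng (1995) established deterministic linear rates. Stochastic analyses include Juditsky, Nemirovski, and Tauvel (2011), Yousefian, Nedić, and Shanbhag (2014), Gidel et al. (2019), and Mishchenko et al. (2020). Yoon and Loizou (2026) give a recent account. (iii) *Growing samples:* Iusem et al. (2017) and Huang and Zhang (2021) analyze extragradient-type schemes with increasing batches.

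The customary proof tests the first projection against the output of the second. This creates a cross term in $x_{k+1}-y_{k+1}$, which must then be isolated and absorbed. Our proof never compares those two points. The contributions are as follows.

(i) *Strongly convex programs:* Section 2 obtains the one-step estimate from Pythagoras' theorem in a supporting half-space and deduces all four cases of the theorem together. The printed statement in JS needs two corrections, which Remark 1 shows to be unavoidable.

(ii) *Convex programs:* Section 3 recovers the rates for averaged iterates from the same estimate.

(iii) *Comparison:* Section 4 identifies which steps of the shortest earlier argument disappear and which ingredients are borrowed.

## 2 STRONGLY CONVEX STOCHASTIC OPTIMIZATION

The following hypotheses are implied by Assumption 1 of JS. We allow $\eta=0$ for use in Section 3.

**Assumption 1**

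(a) The function $f$ is continuously differentiable near $X$ and has a minimizer $x^*$ over $X$. On $X$, its gradient is $L$-Lipschitz and satisfies $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\eta\|x-y\|^2$, where $\eta\ge0$.

(b) For all $k$, $\mathbb E[w_k\mid y_{k+1}]=0$, $\mathbb E\|w_k\|^2\le\nu^2/N_k$, and $\mathbb E\|w'_k\|^2\le(\nu')^2/N_k$.

(c) $\mathbb E\|x_1-x^*\|^2\le C^2$ for some $C>0$.

We write

$$e_k\triangleq\mathbb E\|x_k-x^*\|^2,\qquad \sigma^2\triangleq\nu^2+(\nu')^2,\qquad q_k\triangleq1-\eta\gamma_k.$$

Each iterate is a Lipschitz function of $x_1$ and the errors, so all expectations below are finite. We use two textbook properties of projections.

**Lemma 1** (Bertsekas 2003) Let $Z\subseteq\mathbb R^n$ be nonempty, closed and convex, let $u,v\in\mathbb R^n$, and let $z\in Z$. Then:

(a) $\|\Pi_Z(u)-\Pi_Z(v)\|\le\|u-v\|$;

(b) $(u-\Pi_Z(u))^T(z-\Pi_Z(u))\le0$, or equivalently, $\|\Pi_Z(u)-z\|^2\le\|u-z\|^2-\operatorname{dist}(u,Z)^2$.

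Part (b) measures how much a projection gains relative to a feasible point. The next lemma bounds how much it can lose relative to an arbitrary point.

**Lemma 2** For all $u,v\in\mathbb R^n$,

$$\|u-\Pi_X(v)\|^2\le\|u-v\|^2+\operatorname{dist}(u,X)^2.$$

*Proof.* Let $y=\Pi_X(v)$. The claim is trivial if $y=v$. Otherwise, the half-space $H=\{z:(v-y)^T(z-y)\le0\}$ contains $X$ by Lemma 1(b), and $\Pi_H(v)=y$. Either $u=\Pi_H(u)$, or $u-\Pi_H(u)$ is normal to the boundary of $H$, which then contains both $\Pi_H(u)$ and $y$. By Pythagoras' theorem and Lemma 1(a),

$$\|u-y\|^2=\|\Pi_H(u)-\Pi_H(v)\|^2+\operatorname{dist}(u,H)^2\le\|u-v\|^2+\operatorname{dist}(u,X)^2.\qquad\blacksquare$$

In an extragradient step, the gain and the loss cancel.

**Lemma 3** Let Assumption 1 hold and set $G(y)\triangleq\nabla f(y)^T(y-x^*)-\eta\|y-x^*\|^2$. If

$$2\eta\gamma_k+3L^2\gamma_k^2\le1,\tag{1}$$

then

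$$e_{k+1}+2\gamma_k\mathbb E[G(y_{k+1})]\le q_ke_k+\frac{3\sigma^2\gamma_k^2}{N_k}.\tag{2}$$

*Proof.* Place the origin at $x^*$ and write $x=x_k$, $y=y_{k+1}$, $\gamma=\gamma_k$. Let

$$v=x-\gamma(\nabla f(x)+w'_k),\qquad u=x-\gamma(\nabla f(y)+w_k),$$

so that $y=\Pi_X(v)$ and $x_{k+1}=\Pi_X(u)$. By Lemmas 1(b) and 2,

$$\begin{aligned}\|x_{k+1}\|^2&\le\|u\|^2-\operatorname{dist}(u,X)^2\le\|u\|^2-\|u-y\|^2+\|u-v\|^2\\&=\|x\|^2-\|x-y\|^2-2\gamma(\nabla f(y)+w_k)^Ty+\|u-v\|^2.\end{aligned}\tag{3}$$

Since $u-v=\gamma(\nabla f(x)-\nabla f(y))+\gamma w'_k-\gamma w_k$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|u-v\|^2\le3L^2\gamma^2\,\mathbb E\|x-y\|^2+\frac{3\sigma^2\gamma^2}{N_k}.$$

Take expectations in (3), and use $\mathbb E[w_k^Ty]=0$ and (1):

$$e_{k+1}+2\gamma\,\mathbb E[G(y)]\le e_k-2\eta\gamma\,\mathbb E\big[\|x-y\|^2+\|y\|^2\big]+\frac{3\sigma^2\gamma^2}{N_k}.$$

Now (2) follows from $2\|x-y\|^2+2\|y\|^2\ge\|x\|^2$. ∎

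**Theorem 1 (Linear convergence)** Let Assumption 1 hold with $\eta>0$, and fix $1\le K<M$. Let $\gamma_1\ge\dots\ge\gamma_K>0$ satisfy (1), and set $q\triangleq q_K$. Choose the sample sizes by either of the following rules.

(i) *Constant sample size:*

$$N_k=\lceil\beta_Kq^{-K}\rceil,\qquad\beta_K\triangleq\Big(\frac MK-1\Big)q^K.$$

(ii) *Increasing sample size:*

$$N_k=\Big\lceil\frac{\beta_K}{q_1\cdots q_k}\Big\rceil,\qquad\beta_K\triangleq\frac{M-K}{\sum_{j=1}^K(q_1\cdots q_j)^{-1}}.$$

Then $\sum_{k=1}^KN_k\le M$, and for every $k\le K$,

$$\mathbb E\|x_{k+1}-x^*\|^2\le q^k\Big(C^2+\frac{3(\nu^2+(\nu')^2)\,S}{\beta_K}\Big),$$

where

$$S=\begin{cases}\gamma^2\min\{K,(1-q)^{-1}\}&\text{under (i), if }\gamma_k\equiv\gamma,\\ \gamma^2K&\text{under (ii), if }\gamma_k\equiv\gamma,\\ \pi^2\theta^2/6&\text{under (i) or (ii), if }\gamma_k\le\theta/k.\end{cases}$$

*Proof.* Before rounding, the $K$ sample sizes sum to $M-K$, so the budget is respected.

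For $y\in X$, Assumption 1(a) and the optimality of $x^*$ give $G(y)\ge\nabla f(x^*)^T(y-x^*)\ge0$. Also $0<q_j\le q<1$ for $j\le K$. Hence (2) yields $e_{j+1}\le qe_j+3\sigma^2\gamma_j^2/N_j$. Dividing by $q^j$ and telescoping,

$$q^{-k}e_{k+1}\le C^2+3\sigma^2\sum_{j=1}^K\frac{\gamma_j^2}{N_jq^j}.\tag{4}$$

Both rules ensure $N_jq^j\ge\beta_K$. The sum in (4) is therefore at most $\gamma^2K/\beta_K$ when $\gamma_j\equiv\gamma$, and at most $\pi^2\theta^2/(6\beta_K)$ when $\gamma_j\le\theta/j$. Under (i) with $\gamma_j\equiv\gamma$, it is also at most

$$\frac{\gamma^2}{\beta_K}\sum_{j=1}^Kq^{K-j}\le\frac{\gamma^2}{\beta_K(1-q)}.\qquad\blacksquare$$

**Remark 1** Theorem 1 contains the four bounds of JS, Theorem 1. We read their $\bar K$ as $K$, and their undefined constant $D$ as a bound on $e_1$. Two corrections to the printed statement are needed.

To see why, take $X=\mathbb R$, $f(x)=x^2/2$, $x_1=C$, and exact gradients. Then $\eta=L=1$, the constants $\nu,\nu'$ may be arbitrarily small, and $x_{k+1}=(1-\gamma+\gamma^2)x_k$.

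(a) *Steplength.* Condition (1) is equivalent to condition (7) in Lemma 3 of JS, on which their theorem rests. The theorem itself repeats only the restriction involving $1/\eta$, which does not suffice. With $\gamma=1/2$, the example gives $e_{k+1}=(9/16)^kC^2$, whereas $q=1/2$.

(b) *Initial error.* JS assume $\|x_k-x^*\|\le C$ and print $C$ instead of $C^2$ in part (i). With $\gamma=1/3$, which satisfies (1), and $C=2$, the example gives $e_2=196/81>4/3=qC$.

Conversely, two hypotheses of JS are not needed: boundedness of the whole sequence $(x_k)$, and unbiasedness of $w'_k$.

## 3 CONVEX STOCHASTIC OPTIMIZATION

When $\eta=0$, the term $G$ that was discarded above controls the sub-optimality. This gives Lemma 4 of JS.

**Lemma 4** Let Assumption 1 hold with $\eta=0$, let $\gamma_k\le1/(\sqrt3L)$, and set $\bar y_K\triangleq\sum_{k=1}^K\gamma_ky_{k+1}/\sum_{k=1}^K\gamma_k$. Then

$$\mathbb E[f(\bar y_K)-f(x^*)]\le\frac{C^2+3\sigma^2\sum_{k=1}^K\gamma_k^2/N_k}{2\sum_{k=1}^K\gamma_k}.\tag{5}$$

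*Proof.* Here $q_k=1$, and convexity gives $G(y)\ge f(y)-f(x^*)$. Sum (2) over $k\le K$ and apply Jensen's inequality. ∎

One computation handles the polynomial schedules.

**Corollary 2 (Polynomial sample sizes and steplengths)** Let Assumption 1 hold with $\eta=0$. Let $a,b\ge0$ satisfy $s\triangleq1-a-2b>0$, and let $T\ge K$. Suppose that

$$N_k\ge N_0k^a,\qquad N_0\ge\frac{\sigma^2}{sC^2L^2},\qquad\gamma_k=\frac{k^{-b}}{\sqrt3L\,T^{s/2}}.$$

Then

$$\mathbb E[f(\bar y_K)-f(x^*)]\le\frac{\sqrt3C^2L\,T^{s/2}}{\sum_{k=1}^Kk^{-b}}.\tag{6}$$

For $T=K$, the right-hand side is at most $\sqrt3C^2L/K^{(1+a)/2}$.

*Proof.* Since $\sum_{k=1}^Kk^{s-1}\le T^s/s$, the numerator in (5) is at most $2C^2$, which proves (6). For the last claim, use $\sum_{k=1}^Kk^{-b}\ge K^{1-b}$. ∎

Setting $b=0$ and $T=K$ gives the bounds in terms of $K$ in Corollaries 2(ii) and 3 of JS. Those in their Corollaries 4 and 5 follow with $T=K$ and $T=K+1$, respectively, from $\sum_{k=1}^Kk^{-b}\ge((K+1)^{1-b}-1)/(1-b)$.

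To express the rate in terms of the budget, take $N_k=N_0k^a$, ignoring rounding as JS do. If $K$ is the largest affordable number of steps, then $M<N_0(K+2)^{1+a}/(1+a)$. With $T=K$ this gives

$$\mathbb E[f(\bar y_K)-f(x^*)]\le\Big(1+\frac2K\Big)\frac{C^2L\sqrt{3N_0}}{\sqrt{(1+a)M}}.$$

The factor $1+2/K$ accounts for the shift from $K+2$ to $K$, which is dropped in the proof of Corollary 3 of JS.

## 4 INSIGHTS AND TRADE-OFFS

**(i) What is removed:** In the notation of Lemma 3, the argument of Cohen, Sidford, and Tian (2021) has four steps.

1. Convert the optimality condition for $y$ into a three-point inequality tested at $x_{k+1}$.
2. Do the same for $x_{k+1}$, tested at $x^*$.
3. Add the two and regroup the gradient terms. This produces (3) with $2(u-v)^T(x_{k+1}-y)-\|x_{k+1}-y\|^2$ in place of $\|u-v\|^2$.
4. Absorb the cross term by relative Lipschitzness. In the noisy Euclidean setting, this step is Young's inequality.

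Mishchenko et al. (2020, Theorem 2) follow the same pattern, as do JS at greater length. In (3), by contrast, $x_{k+1}$ is eliminated by the first inequality. The picture in Lemma 2 replaces steps 1, 3 and 4. No cross term appears, so there is nothing to regroup or absorb.

**(ii) What is borrowed:** The final form of (3) is classical; see, for example, Gidel et al. (2019). The estimates that follow it in Lemma 3 are those used by JS. The sample-size rules come from JS, who follow Shanbhag and Blanchet (2015), and weighted telescoping is standard.

The half-space $H$ is the one that Censor, Gibali, and Reich (2011) use to replace the second projection in their subgradient extragradient method. Here it serves only in the analysis.

Lemma 2 is not new as a fact, since it is a rearrangement of the gradient inequality for the convex function $\operatorname{dist}(\cdot,X)^2$. A related smoothness property underlies the analysis of dual extrapolation by Nesterov (2007). Our contribution is the derivation of (3) by cancelling $\operatorname{dist}(u,X)^2$ through this half-space, which we have not seen elsewhere.

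**(iii) What is given up:** Pythagoras' theorem ties the proof to Euclidean projections, whereas the mirror-prox argument also covers Bregman distances. This costs nothing for **eg-VSSA**.

## 5 CONCLUDING REMARKS

The linear rate of **eg-VSSA** follows from one geometric cancellation, one second-moment estimate and one telescoping sum. The four parameter rules can be treated together because each satisfies $N_kq^k\ge\beta_K$. Section 2 uses only Lipschitz continuity, strong monotonicity and the first-order condition at $x^*$. The same proof therefore applies to strongly monotone stochastic variational inequalities.
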